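# On the Inequalities Implied by Time-Dependent Models for the Travelling Salesman and Unit Demand Vehicle Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inequalities in the arc variables that are implied by the linear programming relaxation of the Picard and Queyranne formulation (PQ) of the travelling salesman problem, and of its version (MPQ) for unit-demand vehicle routing with capacity Q. We show that the projected PQ relaxation on n nodes has the entire asymmetric travelling salesman polytope on (1−o(1)) log₂ n nodes as a face, and that the logarithmic order is best possible. Hence every 0/1 polytope is one of its faces when n is large enough. We also show that every rational polytope with an extended formulation of binary length ℓ in the unit cube is, for n = O(ℓ), a section of every relaxation lying between the travelling salesman polytope and the projection. Consequently, a valid relaxation in the arc variables that matches the PQ bound for all costs needs coefficients of size 2^Ω(n). Reaching one from polynomially bounded coefficients takes Ω(n/log n) rounds of Chvátal–Gomory cuts. For MPQ, the section theorem holds with n = O(Qℓ) for every Q ≥ 4, and in the space of arc and flow variables for every Q ≥ 5. We give complete descriptions just below these two thresholds.

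**Keywords:** Travelling Salesman Problem, Vehicle Routing Problem, Time-dependent Formulations, Projection

## 1. Introduction

Consider the complete directed graph on V = {1,…,n}, with a cost on each arc. Node 1 is the depot and N = V∖{1} is the set of customers. The unit-demand Capacitated Vehicle Routing Problem (CVRP) asks for a cheapest collection of routes through the depot that serve every customer once, with no route serving more than Q. The Travelling Salesman Problem (TSP) is the case of a single route with Q = n−1.

Formulations of these problems are usually compared by projecting their relaxations onto the arc variables. For the single-commodity flow model SCF of Gavish and Graves (1978), Gouveia (1995) showed that the multistar inequalities describe the projection. Letchford and Salazar-González (2006) obtained similar results for other flow models. The time-dependent formulation PQ of Picard and Queyranne (1978) is stronger than SCF (Gouveia and Voß (1995)). Godinho, Gouveia, Magnanti, Pesneau and Pires (2007) adapted it to the CVRP under the name MPQ and asked which inequalities account for its strength. They found several families and left the general question open.

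In this paper we show that no simple list answers this question, except for very small capacities.

- Every valid inequality for the TSP has a lifting to a larger graph that is implied by PQ. Indeed, the projection has a whole TSP polytope, on about log₂ n nodes, as a face.
- With only a linear increase in size, every rational polytope is a section of the projected PQ relaxation. On this section the relaxation coincides with the integer hull. The same holds for MPQ with any fixed Q ≥ 4.
- As a result, no family of valid inequalities with polynomially bounded coefficients dominates PQ, or MPQ with Q ≥ 4, when n is large. This covers all subtour, capacity, multistar and comb inequalities taken together, including those that the time-dependent model does not imply.
- For Q = 3, one family of inequalities describes the projection. For symmetric costs it gives exactly the SCF bound, an equality that Godinho et al. observed in their experiments.

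These results concern exact implication. They do not say that the difference between two bounds is numerically large.

Coullard, Gamble and Liu (1994), Dahl, Foldnes and Gouveia (2004) and Grötschel and Stephan (2014) studied projections of layered graphs for a single walk, without assignment constraints. Linear programs have been encoded in two-commodity flows by Itai (1978) and by Ding, Kyng and Zhang (2022), and in three-way transportation polytopes by De Loera and Onn (2006). Our Lemma 2 is a variant of these encodings. The new step is to realize it by complete tours, in a way that the relaxation cannot improve on. For the TSP there is no hop limit to exploit, since all tours have the same length, and we use congruences instead. Billera and Sarangarajan (1996) proved that every 0/1 polytope is a face of an *integer* TSP polytope. We extend this to a linear relaxation of cubic size.

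Section 2 reviews the models, and Section 3 treats small capacities. Section 4 exhibits the TSP polytope as a face. Section 5 states the results on sections, and Section 6 draws their consequences. The longer proofs are in the Appendix.

## 2. The Time-Dependent Formulations and Their Projections

For a quantity g defined on arcs, write $g(A,B)=\sum_{i\in A,j\in B}g_{ij}$. All models contain the assignment constraints

$$x(V,j)=x(j,V)=1\quad(j\in N),\qquad x\ge0. \tag{2.1}$$

The relaxation of SCF adds flows f with $f(V,j)-f(j,V)=1$, $x_{1j}\le f_{1j}\le Qx_{1j}$, $f_{j1}=0$ and $x_{ij}\le f_{ij}\le(Q-1)x_{ij}$, for $i,j\in N$.

The relaxation of MPQ has a variable $z^h_{ij}\ge0$ for entering j from i in position h. Arcs leaving the depot have h = 1,…,Q, arcs between customers have h = 2,…,Q, and arcs entering the depot have h = Q+1. Its constraints are (2.1) and

$$z^h(V,j)=z^{h+1}(j,V)\quad(j\in N,\ h=1,\dots,Q),\qquad x_{ij}=\sum_h z^h_{ij}. \tag{2.2}$$

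Setting $f_{ij}=\sum_h(Q-h+1)z^h_{ij}$ gives a solution of SCF (Godinho et al. (2007)). Their model MPQ* adds the 2-cycle inequalities, which we write as

$$z^h_{ij}+z^{h+1}_{ji}\le z^h(V,j)\qquad(i,j\in N,\ h=2,\dots,Q-1). \tag{2.3}$$

The models PQ and PQ* are obtained by taking Q = n−1 and x(1,N) = 1.

Let $X_{n,Q}$ and $X^*_{n,Q}$ be the projections of the relaxations of MPQ and MPQ* onto x. Let $C_{n,Q}$ be the convex hull of the CVRP solutions. We write $X_n$, $X^*_n$ and $C_n$ for the corresponding TSP polytopes. For symmetric costs, only the edge vector y = sym(x), with $y_{ij}=x_{ij}+x_{ji}$, matters.

A *walk* starts and ends at the depot and does not otherwise visit it. It may repeat customers. By flow decomposition, x lies in $X_{n,Q}$ exactly when it satisfies (2.1) and is a nonnegative combination of walks with at most Q customer visits. If x(1,N) = (n−1)/Q, all these walks are *full*, that is, they have exactly Q customer visits. In $X_n$ the weights of the walks sum to one, and each walk has n nodes, counting repetitions and counting the depot once.

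The definitions raise three questions.

Q1. For which capacities can the projection be written down explicitly?

Q2. Which inequalities does it imply in general?

Q3. Can a cutting plane model in the arc variables always attain the same bound?

## 3. Complete Descriptions for Small Capacities

### 3.1 Capacity Three in the x Space

Godinho et al. derived the following inequalities for disjoint sets A and B. The description is close to that of the 4-walk polytope by Dahl, Foldnes and Gouveia (2004). We include it to locate the threshold.

**Proposition 3.1.** $X_{n,3}$ is described by (2.1) and

$$x(A,B)\le x(1,A)+x(B,1)\qquad\text{for all }A,B\subseteq N. \tag{3.1}$$

**Proof:** By Hall's theorem for transportation problems, (3.1) holds exactly when x can be split on the arcs between customers as $x=u+u'$, with $u,u'\ge0$, $u(j,N)\le x_{1j}$ and $u'(N,j)\le x_{j1}$. A solution of MPQ gives such a split with $u=z^2$ and $u'=z^3$.

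Conversely, take a split. At each customer, feed the outgoing u-flow from the depot and send the incoming u′-flow to the depot. The remaining inflow and outflow are equal, and we match them arbitrarily. Every resulting walk uses at most one u-arc followed by at most one u′-arc, so it has at most three customer visits. □

**Proposition 3.2.** For Q = 3 and symmetric costs, the relaxations of SCF and MPQ have the same value.

**Proof:** SCF implies the multistar inequalities (Gouveia (1995)). For Q = 3, and given (2.1), these read $x(S,S)\le x(1,S)+x(S,1)$. Average an optimal x with its reversal. The result x′ has the same cost and still satisfies these inequalities. Since x′ is symmetric,

$$x'(A,B)\le\tfrac12x'(A\cup B,A\cup B)+\tfrac12x'(A\cap B,A\cap B)\le x'(1,A\cup B)+x'(1,A\cap B).$$

The last expression equals $x'(1,A)+x'(B,1)$, so $x'\in X_{n,3}$. □

### 3.2 Capacity Four in the x and f Space

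For customers i and j, put $m_{ij}=\min\{f_{ij}-x_{ij},\,3x_{ij}-f_{ij}\}$ and

$$R_j=(f-x)(N,j),\qquad S_j=(3x-f)(j,N),\qquad T_j=(3x-f)(N,j)-2x_{j1}.$$

Given labels $p_j,q_j$, put $\beta_j=\max\{0,-p_j,(p_j-2q_j)/3\}$, $\alpha_j=(p_j+\beta_j)/2$ and $\gamma_j=q_j+2\beta_j-\alpha_j$.

**Proposition 3.3.** For Q = 4, a solution (x,f) of the relaxation of SCF comes from a solution of the relaxation of MPQ if and only if $R_j-2S_j+3T_j\le0$ for all $j\in N$, and

$$\sum_{j\in N}(\alpha_jR_j-\beta_jS_j+\gamma_jT_j)\le\sum_{i\ne j\in N}m_{ij}\max\{0,p_i+q_j\} \tag{3.2}$$

for all labels in $\{0,\pm1,\pm2,\pm4,\dots,\pm2^{2n}\}$.

The proof is in the Appendix.

## 4. The Travelling Salesman Polytope as a Face of the Projection

### 4.1 The Directed Case

PQ requires only that each walk have the right length. If we replace a customer by a path, the length of that path acts as a weight. Node weights were used to strengthen state-space relaxations by Christofides, Mingozzi and Toth (1981). Here they arise on a face of the unweighted model. Faces are identified up to affine isomorphism.

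**Proposition 4.1.** If $n\ge(k+1)2^k$, then $C_{k+1}$ is a face of both $X_n$ and $C_n$. Conversely, if $C_{k+1}$ is a face of $X_n$, then k = O(log n).

**Proof:** Take the complete digraph on a depot and customers v = 1,…,k. Replace customer v by a directed path with $q_v=2^k+2^{v-1}$ nodes. Arcs into v now enter the first node of its path, and arcs out of v leave the last one. The resulting graph G′ has $(k+1)2^k$ nodes. If n is larger, place the extra nodes on a path that follows the depot, which every walk traverses once.

Consider the face of $X_n$ on which all arcs outside G′ vanish. Suppose that one of its walks traverses the path of v exactly $m_v$ times, and let $s=\sum m_v$. Then $\sum m_vq_v=\sum q_v$, that is,

$$\sum_v m_v2^{v-1}=(k+1-s)2^k-1.$$

Thus s ≤ k, and the right side has at least k binary digits equal to one. A sum of s powers of two has at most s such digits, with equality only when the powers are distinct. Hence s = k and every $m_v=1$. Every walk is therefore a tour, and the face is the convex hull of the tours of G′. This is a copy of $C_{k+1}$.

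For the converse, every face of $X_n$ has an extended formulation with O(n³) inequalities. The symmetric TSP polytope on k+1 nodes is a linear image of $C_{k+1}$, and each of its extended formulations has $2^{\Omega(k)}$ inequalities (Rothvoss (2017)). □

It follows that every facet of $C_{k+1}$ is the trace of a facet of $X_n$. Moreover, every valid inequality $ax\ge a_0$ for $C_{k+1}$ is implied by PQ once the arcs outside G′ receive a large enough coefficient.

Billera and Sarangarajan (1996) showed that every 0/1 polytope is a face of some $C_k$. We obtain:

**Corollary:** Every 0/1 polytope, and in particular every CVRP polytope, is a face of $X_n$ for all sufficiently large n.

### 4.2 The Symmetric Case

Inequalities (2.3) carry these results over to edge variables. We use the standard transformation that replaces each node v by a triple $v^-,v,v^+$. Let Ψ(x) have value 1 on the edges $\{v^-,v\}$ and $\{v,v^+\}$, value $x_{uv}$ on $\{u^+,v^-\}$, and value 0 elsewhere. It maps tours to tours.

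**Proposition 4.2.** $\Psi(X_n)$ is a face of $\mathrm{sym}(X^*_{3n})$, and $\Psi(x)\in\mathrm{sym}(X^*_{3n})$ only if $x\in X_n$.

**Proof:** An expanded walk never returns to a node after two steps, so it satisfies (2.3). Hence $\Psi(X_n)\subseteq\mathrm{sym}(X^*_{3n})$.

In PQ*, inequality (2.3) also holds in the first and last customer positions and when i is the depot, because one term on the left vanishes. Summing over h gives $y_{ij}\le1$. Fixing the constant zeros and ones of Ψ therefore defines a face.

On this face, choose for each customer j an edge {i,j} of its triple. For this edge, (2.3) is tight in every position. So the flow entering j from i equals the flow leaving j for other nodes, and we can decompose the flow so that every visit to j uses {i,j} exactly once. Each walk then passes straight through the triples, all in the same direction. Reversing it if necessary and contracting the triples gives a walk with n nodes. These walks combine to a point $x\in X_n$ with Ψ(x) = y. □

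## 5. Arbitrary Polytopes as Sections of the Projection

Proposition 4.1 needs exponentially many nodes. Polytopes with small extended formulations need far fewer.

A *description* of a polytope $P\subseteq\mathbb R^d$ is an integer system $As\le b$, $s\in[0,1]^m$, whose solution set projects onto P in the first d coordinates. Its *length* ℓ is m plus the total number of binary digits of the nonzero entries of A and b. Every rational polytope has a description after scaling and translation.

We call P a *common section* of two sets C ⊆ X if there is an injective affine map

$$\Phi(t)=\Phi(0)+\delta\sum_{k=1}^d t_kg_k,$$

with δ > 0 and integer *directions* $g_k$, such that Φ(t) ∈ C for t ∈ P, and Φ(t) ∉ X for t ∉ P. Then $P=\Phi^{-1}(K)$ for every K with C ⊆ K ⊆ X.

In the next two results, which are proved in the Appendix, P has a description of length ℓ and κ is an absolute constant.

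**Proposition 5.1.** If n ≥ κℓ, then P is a common section of $C_n$ and $X_n$. Each direction has four nonzero entries, all equal to ±1.

By Proposition 4.2, P is then also a common section of $\mathrm{sym}(C_{3n})$ and $\mathrm{sym}(X^*_{3n})$. Likewise it is a common section of $C_{n,Q}$ and $X_{n,Q}$ whenever κℓ ≤ Q ≤ n−1: apply Proposition 5.1 to the depot and Q customers, and serve the other customers by direct trips.

Small capacities require a different construction.

**Proposition 5.2.** Let Q ≥ 4 and n ≥ κQℓ. Then P is a common section of each of the following pairs:

i) $C_{n,Q}$ and $X_{n,Q}$;

ii) $\mathrm{sym}(C_{n,Q})$ and $\mathrm{sym}(X^*_{n,Q})$, and, if Q is even, $\mathrm{sym}(C_{n,Q})$ and $\mathrm{sym}(X_{n,Q})$;

iii) if Q ≥ 5, the integer hull and the projected relaxation of MPQ in the (x,f) space.

The directions have 1-norm O(1) in i) and ii), and O(Q) in iii).

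## 6. Consequences for Cutting Plane Models

A valid polyhedral relaxation K gives at least the time-dependent bound for every cost vector exactly when C ⊆ K ⊆ X. We then say that K *dominates* the model. Define μ as follows.

| Model and space | μ |
|---|---|
| PQ, arc variables | n |
| PQ* on 3n nodes, edge variables | n |
| MPQ with 4 ≤ Q ≤ n−1, arc variables | max{n/Q, Q}, which is at least √n |
| Cases ii) and iii) of Proposition 5.2, with Q fixed | n |

**Proposition 6.1.** In each of these cases the following hold as n grows.

i) Every finite system with integer left-hand sides that describes a dominating relaxation has a coefficient of absolute value $2^{\Omega(\mu)}$.

ii) Starting from a valid rational system whose left-hand coefficients are integers bounded by a polynomial in n, Ω(μ/log n) Chvátal–Gomory closures are needed to reach a dominating relaxation.

iii) Suppose that a dominating relaxation is a finite intersection of sets $\{x:\ \exists w,\ Hw\le Bx+b\}$. Suppose that each H is totally unimodular with at most r rows, and each B is integer with entries bounded by Δ. Then $r\Delta=2^{\Omega(\mu)}$.

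**Proof:** i) The triangle $P=\{t\in[0,1]^2:2^kt_2\le t_1\}$ has a description of length O(k). By Section 5 it is a common section for some k = Ω(μ). Substituting Φ(t) into the system gives a system that describes P. One of its inequalities, with left side cx, must therefore become a positive multiple of $2^kt_2-t_1\le0$. Then $cg_2=-2^k\,cg_1\ne0$. Since $cg_1$ is an integer and $g_2$ has bounded 1-norm, c has an entry of size $\Omega(2^k)$.

ii) We use the standard bound on the growth of coefficients. Let $Ax\le b$ have D ≤ 2n² variables and coefficients bounded by Δ. By linear programming duality, the strongest cut with a given integer left side is $\lambda Ax\le\lfloor\lambda b\rfloor$, where λ ≥ 0 has at most D nonzero entries. Replacing λ by its fractional part gives a cut that implies this one together with the old inequalities. So the closure has a description with coefficients bounded by DΔ. After r closures the bound is $D^r\Delta$, and i) applies.

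iii) By total unimodularity, the cone $\{\lambda\ge0:\lambda H=0\}$ is generated by 0/1 vectors. Each of the sets is therefore described by inequalities $\lambda(Bx+b)\ge0$ with coefficients bounded by rΔ, and i) applies. □

Part iii) rules out any collection of polynomial-size network flow tests whose data depend on x through polynomially bounded integer coefficients. For Q = 3, one such test suffices by Proposition 3.1.

For MPQ with fixed Q ≥ 4, the exponent in i) has the right order. By Farkas' lemma, $X_{n,Q}$ is described by (2.1) and the inequalities

$$\sum_{(i,j)}x_{ij}\max_h(\pi_j^h-\pi_i^{h-1})\ge0,$$

where π ranges over potentials that vanish at the depot. The left side is linear in π on each cone cut out by the coordinate hyperplanes and by the ties in the maxima. These hyperplanes have integer normals of Euclidean length at most 2, in fewer than Qn variables. By Cramer's rule and Hadamard's inequality, the extreme rays have integer generators bounded by $2^{Qn}$. Thus the largest coefficient needed is 1 for Q = 3 and $2^{\Theta(n)}$ for each fixed Q ≥ 4. For PQ, our bounds leave the exponent between the orders n and n².

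## Appendix

We first prove Proposition 3.3. We then develop two lemmas and use them to prove Propositions 5.1 and 5.2.

**Proof of Proposition 3.3.** On arcs between customers put $\tau=z^3$. The values x and f force $z^2=(f-x-\tau)/2$ and $z^4=(3x-f-\tau)/2$, so nonnegativity means $0\le\tau\le m$. Equations (2.2) then determine the variables $z^h_{1j}$. They agree with $x_{1j}$ and $f_{1j}$ by (2.1) and flow conservation, and they are nonnegative exactly when

$$2\tau(j,N)+\tau(N,j)\ge R_j,\qquad \tau(j,N)+2\tau(N,j)\le S_j,\qquad \tau(N,j)\ge T_j.$$

By Farkas' lemma, such a τ exists exactly when (3.2) holds for all α, β, γ ≥ 0, with p = 2α−β and q = α−2β+γ.

For fixed p and q, the multipliers at j are those of Section 3.2 plus any nonnegative multiple of (1,2,3). This last direction gives the condition $R_j-2S_j+3T_j\le0$. It remains to check (3.2) for real labels.

Both sides of (3.2) are linear on each cone cut out by the hyperplanes $p_j=0$, $p_j=2q_j$, $q_j=2p_j$ and $p_i=-q_j$. These cones are pointed, so it suffices to check their extreme rays. On an extreme ray the nonzero coordinates are connected by equations from this list, since otherwise they could be scaled separately. After scaling, they are signed powers of two in the stated range. □

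In the two lemmas, P has a description of length ℓ with m variables, and M = m+1.

**Lemma 1:** There is a system of equations $\sum\pm s=\rho$, with O(ℓ) terms in total, that has a solution with all variables in [0,M] if and only if t ∈ P. A variable may be repeated in an equation. Each right side is 0, 1 or some $t_k$, and each $t_k$ appears once.

**Proof:** Add the equations $s_0=1$ and $s_k=t_k$ for k = 1,…,d. Write every row of the description, and every bound $s_j\le1$, as $\sum a_js_j\le\sum a'_js_j$ with nonnegative integer coefficients.

Suppose that the coefficients of a row have at most p binary digits. Introduce variables with $r_0=0$ and

$$2r_{k+1}=r_k+\sum\{s_j:\text{digit }k\text{ of }a_j\text{ is }1\},\qquad k=0,\dots,p-1.$$

Then $r_p=2^{-p}\sum a_js_j$. Define $r'_p$ in the same way for the other side, and replace the row by $r_p+\sigma=r'_p$ with a new variable σ. For any solution of the description, all new variables lie in [0,M]. □

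A *margin system* consists of a bipartite graph with parts I and J and edge set E, a set Γ of colours, and the constraints

$$\zeta_e\in\mathbb R^\Gamma_{\ge0},\qquad \sum_h\zeta_e^h=m_e\quad(e\in E),\qquad \sum_{e\ni v}\zeta_e=b_v\quad(v\in I\cup J).$$

A *plain* system has three colours. A *weighted* system has Γ = {1,2,3,4} and also prescribes $\sum_hh\zeta_e^h=m'_e$.

Call a vector *neutral* if adding it to $\zeta_e$ leaves the prescribed edge sums unchanged. The neutral vectors form a plane, in which we choose:

- plain: $d_1=(0,1,-1)$, $d_2=(-1,0,1)$, $d_3=(1,-1,0)$;
- weighted: $d_1=(0,3,-6,3)$, $d_2=(-2,0,6,-4)$, $d_3=(2,-3,0,1)$.

In both cases $d_1+d_2+d_3=0$ and any two of these vectors are independent. The neutral vectors whose k-th entry is zero are the multiples of $d_k$. We write $d=d^+-d^-$ for the split into positive and negative parts, and $|b_v|=\sum_hb_v^h$.

**Lemma 2:** There is a margin system of either kind, with O(ℓ) nodes and edges, that is feasible if and only if t ∈ P. The parameter $t_k$ enters only by adding $t_kd_3$ to the margin of a node of I reserved for k, and subtracting it from the margin of one other node of I. For all t,

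$$\sum_{i\in I}b_i=\sum_{j\in J}b_j,\qquad |b_v|=\sum_{e\ni v}m_e. \tag{A.1}$$

**Proof:** A *wire* of type k from u ∈ I to v ∈ I is a new node j ∈ J, joined to u and v, with $b_j=M(d_k^++d_k^-)$. Both of its edges have the prescribed sums of the vector $Md_k^-$, which are also those of $Md_k^+$. The k-th entry of $b_j$ is zero. Hence the constraints at j and on its two edges hold exactly when

$$\zeta_{uj}=Md_k^-+sd_k,\qquad \zeta_{vj}=Md_k^+-sd_k,\qquad 0\le s\le M.$$

We call s the *value* of the wire.

Each v ∈ I will receive a number $\rho_v$. Its margin is $\rho_vd_3$, plus $Md_k^-$ for each wire of type k leaving it, plus $Md_k^+$ for each wire of type k entering it. The constraint at v then reads

$$\sum_{\text{leaving}}sd_k-\sum_{\text{entering}}sd_k=\rho_vd_3. \tag{A.2}$$

Create a node of I for each equation of Lemma 1, with ρ equal to its right side. Create also a *ground* node, whose ρ is minus the sum of the right sides.

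For a variable with occurrences o = 1,…,r, create nodes $p_o$ and $q_o$ with ρ = 0. Add a wire of type 1 from $p_o$ to $q_o$, and a wire of type 2 from $p_o$ to $q_{o+1}$, with indices modulo r. If occurrence o has a plus sign, add wires of type 3 from its equation to $q_o$ and from $p_o$ to the ground. If it has a minus sign, add them from the ground to $q_o$ and from $p_o$ to its equation.

At $p_o$ and at $q_o$, (A.2) says that the three incident wires have the same value. So all wires of a variable share one value in [0,M]. At an equation node, (A.2) is that equation. At the ground, it is minus the sum of all the equations. This proves the equivalence. Finally, (A.1) holds wire by wire, because the numbers $\rho_v$ sum to zero and $d_3$ is neutral. □

From now on, $\delta=1/\sum_em_e$.

**Proof of Proposition 5.1.** Take the plain system with Γ = {1,2,3}. List its nodes as $v_1,\dots,v_r$, with all of J before all of I. We build a digraph G′ from the following disjoint pieces:

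- a path $U=(u_1,\dots,u_{36})$, where $u_1$ is the depot;
- a directed cycle W with nodes $w_k$, indexed modulo 18;
- *blocks* $B_v$ for v ∈ I ∪ J and *separators* $S_0,\dots,S_r$, each a path with 36 nodes.

An arc into a block or separator enters its first node, and an arc out of it leaves its last node. Add the arcs $u_{36}\to S_0$ and $S_r\to u_1$, and for k = 1,…,r the arcs

$$S_{k-1}\to B_{v_k},\qquad B_{v_k}\to S_k,\qquad S_{k-1}\to S_k.$$

Finally add the *coding arcs*

$$u_h\to B_i,\qquad B_i\to B_j\ \text{ if }(i,j)\in E,\qquad B_j\to w_{6h+1},\qquad w_{6h}\to u_{h+1},$$

where h ∈ Γ, i ∈ I and j ∈ J. The graph has 72r+90 nodes, a number congruent to 18 modulo 36. If n is larger, we lengthen $S_r$. Every walk traverses $S_r$ exactly once, so we omit these extra nodes from all counts.

*The map Φ.* An edge e = (i,j) and a colour h define a tour. It visits $u_1,\dots,u_h$, then $B_i$ and $B_j$, then all of W from $w_{6h+1}$ to $w_{6h}$, then $u_{h+1},\dots,u_{36}$, and then the separators and the other blocks in order.

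Let Φ(t) give the four kinds of coding arcs the values $\delta b_i^h$, $\delta m_e$, $\delta b_j^h$ and $\delta\sum_ib_i^h$, respectively, and let it vanish outside G′. The degree equations determine the remaining arcs. Indeed, apart from the arcs $S_{k-1}\to S_k$, each of them is the only remaining arc out of its tail or into its head. The arcs $S_{k-1}\to S_k$ are then fixed by the out-degrees.

If t ∈ P and ζ solves the margin system, then Φ(t) is the convex combination of the above tours with weights $\delta\zeta_e^h$. Thus Φ(t) ∈ $C_n$. By (A.1), the sums $\sum_ib_i^h$ and $|b_i|$ do not depend on t. So each $t_k$ changes only four arcs, of the form $u_h\to B_i$, with coefficients ±δ.

Conversely, suppose that Φ(t) ∈ $X_n$, and decompose it into walks in G′.

*Every walk enters W once.* A walk that avoids W passes through U only once, visiting 1, 2, 3 or 36 of its nodes. Its length is then 0, 1, 2 or 3 modulo 36, and not 18. So every walk enters W. The total flow into W is $\delta\sum_j|b_j|=1$, so every walk enters it exactly once.

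*The colours agree.* Suppose that a walk enters W at $w_{6b+1}$ and leaves it at $w_{6a}$, where a,b ∈ {1,2,3}. Its number of visits to W is congruent to 6(a−b) modulo 18. It passes through U twice, along $u_1,\dots,u_p$ and along $u_{a+1},\dots,u_q$, where p,q ∈ {1,2,3,36} and q > a. Hence

$$p+q-a+6(a-b)\equiv0\pmod{18}.$$

If q ≤ 3, then p+q−a is congruent to one of 1,…,5 modulo 6, which is impossible. So q = 36. The congruence modulo 6 now gives p = a, and the congruence modulo 18 gives b = a.

*The blocks agree.* After $u_{36}$, the walk stays in the blocks and separators until it reaches the depot. In the order $S_0,B_{v_1},S_1,\dots,S_r$, no arc jumps forward over a separator, because the arcs $B_i\to B_j$ point backward. This last part of the walk therefore visits every separator. The weights of the walks sum to one and each node has in-degree one, so every walk visits each separator exactly once.

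Consequently, the part between $u_a$ and W contains no separator. It must consist of $B_i$ followed by $B_j$, for some edge (i,j). The last part uses no coding arc, since a backward arc would force it to repeat a separator.

Each walk thus uses exactly the four coding arcs of one pair (e,h). The total weights of these pairs, divided by δ, solve the margin system. Hence t ∈ P. □

**Proof of Proposition 5.2.** For i) and ii), take the plain system with its colours named Γ = {1,2,Q−1}. For iii), take the weighted system.

A *frame* is a route with Q customer positions. Some positions are *slots*, and the others hold new nodes, which we call *fixed*. Each v ∈ I ∪ J is a customer and has a *home* frame with one slot, in position 1. Each colour h has a frame with slots in positions h and h+1, and two further customers $r_h$ and $r'_h$. This uses Q(|I|+|J|+|Γ|) = O(Qℓ) customers. Any others are served by direct trips and are ignored.

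Let $x^0$ be the solution that puts each v at home and puts $r_h,r'_h$ in the slots of frame h. For e = (i,j), obtain $x^{e,h}$ by exchanging i with $r_h$ and j with $r'_h$. Then

$$x^{e,h}=x^0+\chi_e+D_{i,h}+D_{j,h}.$$

Here $\chi_e$ is the unit vector of the arc (i,j), $D_{i,h}$ records the other changes at i and $r_h$, and $D_{j,h}$ records the rest. Each $D_{v,h}$ depends only on v and h, and has 1-norm at most 7. Define

$$\Phi(t)=x^0+\delta\sum_em_e\chi_e+\delta\sum_{v,h}b_v^h(t)D_{v,h}.$$

In case iii), attach to each arc of $x^0$ and $D_{v,h}$ the flow given by its position in its frame, and give the arc e the flow $\delta(Qm_e-m'_e)$. The directions have the stated norms. The map is injective, also after applying sym, because the arc from $r_h$ to the first fixed node of the home frame of i has value $\delta b_i^h$.

If ζ solves the margin system, then $\Phi(t)=\delta\sum\zeta_e^hx^{e,h}$, including the flows in case iii). So Φ(t) lies in the integer hull when t ∈ P.

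For the converse, note that the flow out of the depot equals the number of frames, so all walks are full. Every arc of a frame that does not touch a slot has value 1. Apart from the arcs of E, the arcs at v ∈ I ∪ J are:

- its two home arcs, each with value $1-\delta|b_v|$;
- for v ∈ I, the arc entering the first slot of frame h, with value $\delta b_v^h$;
- for v ∈ J, the arc leaving the second slot of frame h, with value $\delta b_v^h$.

Values add when two of these arcs coincide at the depot. We call them the *outer* arcs. Each joins v to the depot or to a fixed node.

*Cases i) and iii).* Suppose that Φ(t) comes from a solution z of the relaxation. A fixed node is linked to the depot by a chain of arcs of value 1, so it is visited only in its own position. Hence the outer arcs are used only in the positions they have in their frames.

Let $\alpha_e^p$ be the flow on e = (i,j) with i in position p. Put

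$$\varepsilon_v(p)=\sum_{e\ni v}\alpha_e^p-\delta b_v^p$$

for every integer p, where undefined terms are zero. The home arcs cancel in (2.2), which gives $\varepsilon_v\equiv0$. Thus α/δ solves the margin system. In case iii), its weighted edge sums are supplied by f. Hence t ∈ P.

*Case ii).* Suppose only that a solution z has the edge vector y = sym(Φ(t)). Add to each walk its reversal, with the same weight. Each arc (u,v) now has total flow $y_{uv}$, each customer has total flow 2, and reversal exchanges the positions p and Q+1−p. If z satisfies (2.3), then so does this sum.

Let $1=a_0,a_1,\dots,a_k$ be the chain of fixed nodes at either end of a frame, read from the depot. We claim that the arcs leaving $a_r$, other than $(a_r,a_{r-1})$, are used only with $a_r$ in position r.

By induction, one unit enters $a_r$ from $a_{r-1}$ in position r. By reversal, the unit on $(a_r,a_{r-1})$ leaves from position Q+1−r. If these positions differ, they account for both units of flow at $a_r$, and the claim follows. They can coincide only when Q is odd. In that case we are assuming (2.3), which forces two units of flow in position r, and the claim follows again.

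The outer arcs are therefore used only in their frame positions, and their reversals only in the mirrored positions. Define α and ε as before, counting traversals from I to J. Conservation now gives

$$\varepsilon_i(p)=\varepsilon_i(Q+1-p)\quad(i\in I),\qquad \varepsilon_j(p)=\varepsilon_j(Q-1-p)\quad(j\in J).$$

By (A.1), we have $\sum_p\varepsilon_v(p)=0$ and $\sum_i\varepsilon_i(p)=\sum_j\varepsilon_j(p)$. This last common sum is invariant under both reflections, so it has period 2 in p. It has finite support, so it vanishes. For p ∉ Γ all its terms are nonnegative, and therefore $\varepsilon_v(p)=0$.

For i ∈ I, we get $\varepsilon_i(1)=\varepsilon_i(Q)=0$ and $\varepsilon_i(2)=\varepsilon_i(Q-1)$. The values sum to zero, so $\varepsilon_i\equiv0$.

For j ∈ J, we get $\varepsilon_j(Q-1)=\varepsilon_j(0)=0$ and $\varepsilon_j(1)=\varepsilon_j(Q-2)$. The last value equals $\varepsilon_j(2)$ if Q = 4, and is zero if Q ≥ 5. Again the zero sum gives $\varepsilon_j\equiv0$.

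Thus α/δ solves the margin system, and t ∈ P. □
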